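# A Uniqueness Theorem for Discounted Stationary Distribution Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

To evaluate a policy from logged data in a large state space, one picks a function of the state-action pair and assumes that it lies in a known class. Common choices are the value function, the stationary distribution correction, and the potential learned by DualDICE. We determine which choices can work when the data are i.i.d. transitions, with rewards that may depend on the next state.

Consider any real-valued function that varies continuously with the problem and is unchanged by duplicating states or adjoining a disconnected problem. Assuming bounded corrections, we prove that its realizability in a finite class gives a sample size independent of the number of states *if and only if it is a strictly monotone transform of the correction*. If the initial and transition densities are also bounded, strictly monotone transforms of the value function are the only additions. Every other choice needs $\Omega(\sqrt{|X|})$ samples on $|X|$ states in the worst case, even with two candidates. In particular, realizability of the DualDICE potential does not suffice. Under the stronger coverage condition, we also give an exact criterion for vector-valued and discontinuous choices when the candidates take boundedly many values.

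## 1 Introduction

Off-policy evaluation asks for the value of a policy, given only transitions collected by other, possibly unknown, policies. In a large environment, almost no state appears twice in such data. An estimator must then generalize across states, and it does so by modeling some function of them.

There are many functions one could model. The classical choice is the value function $Q$. A later one is the *discounted stationary distribution correction* $w$, the ratio of the target policy's occupancy to the data distribution [9, 10]. DualDICE [10] introduced, for each convex penalty $f$, a potential $\nu_f$ whose Bellman residual encodes $w$. Its regularized descendants introduced more [11, 19].

The most basic assumption on such a function is *realizability*: the function belongs to a known class. Whether this suffices has been studied one function at a time. It suffices for $Q$ under strong coverage [18, 6], but not under bounded corrections alone [4]. It was recently shown to suffice for $w$ [15]. These results leave open whether some other function would serve as well.

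In this work, we answer the question for all continuous real-valued functions that satisfy two invariance conditions, in the i.i.d. transition model of Section 2. Up to a strictly monotone transform, **the correction is the only such function whose realizability suffices under bounded corrections**. Under strong coverage there are exactly two, the correction and the value function. The positive halves of these statements are close to known results. The converses are our main contribution. We also treat functions with arbitrary range, and show that for discounts above $1/2$, realizing the DualDICE potentials of all penalties at once is still not enough.

## 2 Background

Fix a discount $\gamma\in(0,1)$ and let $H=1/(1-\gamma)$. A target policy turns an MDP into a Markov reward process on state-action pairs, which we simply call *states*.

### 2.1 Off-Policy Policy Evaluation

An *instance* $M=(X,\mu,\beta,T)$ consists of:

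- a finite set of states $X$;
- a data distribution $\mu$ with full support;
- an initial distribution $\beta$;
- a joint law $T(r,x'\mid x)$ of a reward $r\in\{0,1\}$ and a next state.

The reward may be correlated with the next state. Rewards in $[0,1]$ can be rounded at random without changing the quantities below. Every instance arises from an MDP with one action.

Write $P$ for the transition matrix, $\bar r$ for the mean reward, and $I$ for the identity. The occupancy, correction, value function and policy value are
$$d=(1-\gamma)\beta(I-\gamma P)^{-1},\qquad w=d/\mu,\qquad Q=(I-\gamma P)^{-1}\bar r,\qquad \rho=(1-\gamma)\beta Q .$$
As in [10], the data are $N$ independent samples $(x,r,x',x_0)$ with $x\sim\mu$, $(r,x')\sim T(\cdot\mid x)$, and an independent $x_0\sim\beta$. We consider two coverage conditions, with a known constant $C\ge1$.

**Assumption 1** (Bounded corrections, as in [10]). $w\le C$.

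**Assumption 2** (Bounded densities, as in [18]). $\beta\le C\mu$, and $P(x,\cdot)\le C\mu$ for every $x$.

The second implies the first, because $d=(1-\gamma)\beta+\gamma dP$. Every instance satisfies both for some $C$.

### 2.2 Functions That Can Be Modeled

We need a definition that covers $w$, $Q$, and the DualDICE potential
$$\nu_f=(I-\gamma P)^{-1}g(w),\qquad g=(f^*)',$$
where $f^*$ is the convex conjugate of $f$.

An instance $M'$ is a *splitting* of $M$ if it replaces states by identical copies. Formally, there are a surjection $\tau:X'\to X$ and positive weights $k(u)$, summing to one on each fiber, with
$$\mu'(u)=\mu(\tau u)k(u),\quad \beta'(u)=\beta(\tau u)k(u),\quad T'(r,u'\mid u)=T(r,\tau u'\mid\tau u)k(u').$$
Relabeling is a special case. Splitting preserves $\rho$ and both assumptions.

The *union* of two instances places them side by side, with no transitions between them, and halves their data and initial distributions.

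**Definition 1.** A *descriptor* $\Phi$ with values in a set $\mathcal V$ assigns a function $\Phi_M:X\to\mathcal V$ to every instance, so that:

- (D1) $\Phi_{M'}=\Phi_M\circ\tau$ whenever $M'$ is a splitting of $M$;
- (D2) on the union of $M_1$ and $M_2$, it restricts to $\Phi_{M_1}$ and $\Phi_{M_2}$.

A real-valued descriptor is *continuous* if, for fixed $X$ and $x$, the number $\Phi_M(x)$ is continuous in $(\mu,\beta,T)$.

Both $w$ and $\bar r$ are descriptors. So is anything built from them by pointwise operations and by applying $P$ or $(I-\gamma P)^{-1}$.

### 2.3 Evaluation from Realizability Alone

An estimator receives $X$, the data, and a finite class $\mathcal F$ of functions $X\to\mathcal V$ that contains $\Phi_M$. It may be randomized and computationally unbounded.

**Definition 2.** Fix one of the two assumptions.

- $\Phi$ is *sufficient* if, for every $C$ and $\epsilon>0$, some estimator is $\epsilon$-accurate with probability at least $2/3$ on all admissible $(M,\mathcal F)$, with a sample size depending only on $C,\gamma,\epsilon,|\mathcal F|$.
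- $\Phi$ is *hard* if there are constants $C,L,\epsilon>0$ with the following property. For every $N$ there are a set $X$ with $|X|\le LN^2$, a distribution $\mu$, and a class $\mathcal F$ of at most two functions, each taking at most $L$ values. Every estimator, even one that knows $\mu$, errs by at least $\epsilon$ with probability above $1/3$ on some admissible instance with this $X,\mu,\mathcal F$.

Here *admissible* means that the assumption holds with constant $C$ and $\Phi_M\in\mathcal F$. A hard descriptor is not sufficient. Hardness under Assumption 2 implies hardness under Assumption 1.

## 3 Uniqueness of the Corrections

For a pair $e=(x,y)$ of distinct states, write $\nabla_e q=q(x)-q(y)$. Call $e$ a *tie* if $\Phi_M(x)=\Phi_M(y)$.

### 3.1 The Key Idea

Take a tie $e=(x,y)$. Cut a copy of data mass $t$ from each of $x$ and $y$, and merge the two copies into one state. We will show that this changes the policy value by
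$$-\tfrac t2\,\nabla_e w\,\nabla_e Q+O(t^2). \tag{1}$$
If each state has many copies, the data do not reveal whether the merge took place. A class with one candidate for each possibility does not reveal it either. A sufficient descriptor must therefore separate any two states that differ in *both* $w$ and $Q$.

This requirement is very restrictive. A continuous real-valued function can meet it only by always ordering states by $w$, or always ordering them by $Q$.

### 3.2 Derivation

We state the steps here and prove them in Appendix B.

**Merging states.** Let $\psi:X\to Y$ be a surjection, and call its fibers *cells*. The *merged instance* $M/\psi$ is the instance on $Y$ whose samples are distributed as $(\psi(x),r,\psi(x'),\psi(x_0))$. Its transitions are $\mu$-weighted averages of those of $M$, so merging preserves Assumption 2 with the same constant.

**Hiding the merge.** Instances that look alike after merging can be made nearly indistinguishable.

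**Lemma 1.** *Let $M_0,M_1$ be instances, with surjections $\psi_0,\psi_1$ onto a common set $Y$. Suppose that:*

1. *each cell of $\psi_i$ is a single state, or a tie of $M_i$ whose two states have equal data mass;*
2. *$M_0/\psi_0$ and $M_1/\psi_1$ have the same data distribution, and their one-sample laws are within $1/(10N)$ in total variation.*

*Then there is a family of splittings of $M_0$ and $M_1$ that share a set of $100N^2|Y|$ states and a data distribution. One class of at most two functions, each with at most $|Y|$ values, realizes $\Phi$ for all of them. Every estimator errs by at least $|\rho(M_0)-\rho(M_1)|/2$ with probability above $1/3$ on one of them.*

Combining this with (1) gives the basic obstruction.

**Lemma 2.** *If some instance has a tie $e$ with $\nabla_e w\,\nabla_e Q\ne0$, then $\Phi$ is hard under Assumption 2.*

**A connectedness argument.** The signs of $\nabla_e w$ and $\nabla_e Q$ define four regions in the space of instances. Each region is connected. If it contains no tie, the sign of $\nabla_e\Phi$ is constant on it. Exchanging $x$ and $y$ flips all three signs, and the only odd maps $\{\pm1\}^2\to\{\pm1\}$ are the two coordinates and their negatives.

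**Lemma 3.** *Let $\Phi$ be a continuous real-valued descriptor such that $\nabla_e w\,\nabla_e Q=0$ for every tie of every instance. Then there is a strictly monotone $h$ such that either $\Phi_M=h\circ w_M$ for all $M$, or $\Phi_M=h\circ Q_M$ for all $M$.*

### 3.3 Extension to General Descriptors

A vector-valued or discontinuous descriptor can record $w$ at some states and $Q$ at others. Merges at different ties may then interact. Let
$$G=\sum_{j\ge1}\gamma^jP^j,\qquad v_{(x,y)}=\frac{\mathbf 1_x}{\mu(x)}-\frac{\mathbf 1_y}{\mu(y)},\qquad \kappa(e,e')=\nabla_e(Gv_{e'}).$$
The number $\kappa(e,e')$ measures how moving flow within $e$ later unbalances the correction within $e'$.

**Definition 3.** An *open path* in $M$ is a sequence of ties $e_1,\dots,e_k$, with $k\ge1$, such that
$$\nabla_{e_1}w\;\kappa(e_1,e_2)\cdots\kappa(e_{k-1},e_k)\;\nabla_{e_k}Q\ne0 .$$

**Lemma 4.** *(i) If some instance has an open path, then $\Phi$ is hard under Assumption 2. (ii) If $M$ has no open path, then $\rho(M/\psi)=\rho(M)$ for every $\psi$ on whose cells $\Phi_M$ is constant.*

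Lemma 2 is the case $k=1$ of (i). Part (ii) suggests an estimator. For every two candidates, solve the empirical tabular model on their common level sets. Each pair that includes the true descriptor gives approximately the right answer, and a min-max over pairs extracts it (Appendix A).

### 3.4 Theoretical Guarantees

In the statements below, $h$ and $F$ do not depend on the instance.

**Theorem 1** (Uniqueness). *Let $\Phi$ be a continuous real-valued descriptor.*

*(a) Under Assumption 1, $\Phi$ is sufficient if $\Phi=h\circ w$ for a strictly monotone $h$. Otherwise it is hard.*

*(b) Under Assumption 2, $\Phi$ is sufficient if $\Phi=h\circ w$ or $\Phi=h\circ Q$ for a strictly monotone $h$. Otherwise it is hard.*

The next two theorems allow any range and need no continuity.

**Theorem 2.** *Let $\Phi$ be a descriptor.*

*(a) Suppose $\Phi$ is not hard under Assumption 2. Then for each $v\in\mathcal V$, one of $w_M(x)$ and $Q_M(x)$ is the same for all $(M,x)$ with $\Phi_M(x)=v$.*

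*(b) Suppose $\Phi_M$ depends only on $(\mu,\beta,P)$. Under either assumption, it is sufficient if $w=F\circ\Phi$ for some $F$, and hard otherwise.*

*(c) Suppose $\Phi_M(x)$ depends only on the law of the reward sequence started at $x$. Then it is hard under Assumption 1. Under Assumption 2, it is sufficient if $Q=F\circ\Phi$ for some $F$, and hard otherwise.*

In all sufficient cases of Theorems 1 and 2, accuracy $\epsilon\le1$ is reached with probability $1-\delta$ from
$$N=O\!\left(\frac{C^2H^2}{\epsilon^2}\Big(\frac{C^2H^2}{\epsilon^2}+\log\frac{|\mathcal F|}{\delta}\Big)\right) \tag{2}$$
samples, without knowledge of $\mu$. We do not claim that this rate is optimal.

**Theorem 3** (Path criterion). *Let $\Phi$ be a descriptor, and take Assumption 2. If some instance has an open path, then $\Phi$ is hard. If none does, then for every admissible $(M,\mathcal F)$ whose candidates take at most $K$ values each, the estimator of Appendix A satisfies*
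$$|\hat\rho-\rho|\le\varepsilon_N:=3CH\sqrt{\frac{K^2+\log(2|\mathcal F|/\delta)}{N}}$$
*with probability at least $1-\delta$.*

The hard classes also take boundedly many values, so the criterion is exact for such classes. The estimator in Theorem 3 does not need to know which descriptor the class models.

## 4 Related Work

**Realizability in off-policy evaluation.** Uehara, Huang and Jiang [14] obtain guarantees from joint realizability of $w$ and $Q$. Xie and Jiang [18] learn the optimal value function from realizability alone under a condition like Assumption 2. Our estimator borrows their idea of aggregating states by the level sets of two candidates. Jia et al. [6] show that evaluation with a realizable value class is governed by coverage in an aggregated model. Foster et al. [4] prove that value realizability fails under bounded corrections, even when both conditions hold for all policies. Lemma 1 uses the random relabeling technique of [4, 6], and Section 5.2 is a small version of the mechanism in [4].

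Van der Laan and Kallus [15] show that realizability of $w$ suffices for bounded convex log-ratio classes. Pairwise selection among ratio candidates appears in [16]. Each of these works fixes the modeled function in advance. We know of no earlier result that characterizes which functions can be used.

**Balancing and prognostic scores.** In one-step causal inference, the counterparts of $w$ and $Q$ are the propensity score [13] and the prognostic score [5]. Robins and Ritov [12] exploit hidden dependence between propensities and outcomes to prove lower bounds. D'Amour and Franks [3] express the bias of a covariate reduction as a conditional covariance, of which (1) is a sequential analogue. They construct a continuum of unbiased reductions between the two scores. Our question differs because the reduction must be selected from data. Related invariances appear in work on state abstraction [8].

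**Impossibility theorems.** The conclusion of Lemma 3, that one coordinate dictates the ordering or its reverse, resembles Wilson's form of Arrow's theorem [17, 1]. Topological proofs of such results appear in [2]. We use none of these results.

## 5 Examples

### 5.1 Choice of Convex Function $f$

Suppose $g=(f^*)'$ is continuous and strictly increasing on $[0,\infty)$. This covers the penalties $f(x)=|x|^p/p$ with $p>1$ studied in [10].

An absorbing state with correction $a$ has potential $Hg(a)$. A state with correction $a$ that moves to an absorbing state with correction $b\neq a$ has potential $g(a)+\gamma Hg(b)$. So $\nu_f$ is not a function of $w$. It ignores rewards, so it is not a strictly monotone transform of $Q$ either. By Theorem 1, $\nu_f$ is hard under both assumptions, for every $\gamma$.

The same holds for the regularized critic $Q-\alpha\nu_f$ with $\alpha\ne0$ [11, 19]. It varies with the reward at fixed $w$, and with $\mu$ at fixed $Q$.

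Combining penalties does not help when $\gamma>1/2$.

**Proposition 1.** *Let $\gamma>1/2$. For every $N$, there are $500N^2$ states, a known data distribution, a known deterministic reward function, and two candidates for the whole family $(\nu_f)_f$ with the following property. Every estimator errs by more than $1/24$, with probability above $1/3$, on some instance with $w\le3$ for which one candidate is correct.*

*Proof.* Take two zero-reward states $x,y$ and four absorbing states $A_1,B_1,A_0,B_0$, whose subscripts are their rewards. Let $\theta=(1-\gamma)/\gamma<1$, $\beta(x)=2/3$ and $\beta(y)=1/3$.

- From $x$, move to $A_1$ with probability $(1-\theta)/2$, and otherwise to $B_1$.
- From $y$, move to $A_0$ with probability $(1+\theta)/2$, and otherwise to $B_0$.

Set $\mu=d/(2b)$ on $\{x,A_0,A_1\}$ and $\mu=d/b$ elsewhere, where $b\in[1/2,1]$ normalizes $\mu$. Then $\mu(x)=\mu(y)$, and $w$ takes the values $2b$ and $b$. For every $f$,
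$$\nu_f(x)-\nu_f(y)=\big(g(2b)-g(b)\big)(1-\gamma H\theta)=0 .$$
Merging $x$ and $y$ changes the value from $2\gamma/3$ to $\gamma/2$. The merged state has correction $3b/2$, and the other corrections are multiplied by $3/4$ or $3/2$. Both instances therefore have $w\le3$. Apply Lemma 1 to this instance and its merge, with $\Phi=(\nu_f)_f$. The error is at least $\gamma/12$. ∎

For quadratic $f$ and deterministic rewards, a *known* potential gives the value directly, as $\rho=\mathbb E[(\nu_f(x)-\gamma\nu_f(x'))r]$. The difficulty lies entirely in choosing between two candidates. This does not conflict with DualDICE itself, which also uses a class for $w$.

### 5.2 Value Functions under Bounded Corrections

**Proposition 2.** *A descriptor that depends only on the law of the reward sequence from each state is hard under Assumption 1.*

*Proof.* Take zero-reward states $x,y$ and absorbing states $A,B,Z$. State $A$ pays 1 and $B$ pays 0. Start at $x$. Let $\mu(Z)=1/(10N)$, and split the remaining data mass equally among the other four states. Define two instances:

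| | $x\to(A,B,Z)$ | $y\to(A,B,Z)$ | reward at $Z$ |
|---|---|---|---|
| $M_1$ | $(5/8,\,3/8,\,0)$ | $(1/8,\,3/8,\,1/2)$ | 1 |
| $M_0$ | $(3/8,\,5/8,\,0)$ | $(3/8,\,1/8,\,1/2)$ | 0 |

In each instance, $x$ and $y$ have the same law of rewards, so they form a tie. After merging them, the sample laws differ only when the first state is $Z$. Since $d(Z)=0$, both instances have $w\le5$. Their values are $5\gamma/8$ and $3\gamma/8$. Apply Lemma 1. ∎

### 5.3 A Mixed Descriptor

Let $\Phi=(0,w)$ on transient states and $\Phi=(1,Q)$ on recurrent states. An open path would have to start at a recurrent tie and end at a transient one. But $\kappa(e,e')=0$ when $e$ is recurrent and $e'$ is transient. So the positive part of Theorem 3 applies, although $\Phi$ determines neither $w$ nor $Q$ everywhere.

## 6 Conclusions

Among continuous real-valued descriptors, realizability supports evaluation from i.i.d. transitions under bounded corrections only for the correction itself, up to a strictly monotone transform. Bounded densities add the value function and nothing else.

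Open problems include (1) an exact criterion for general vector-valued descriptors under Assumption 1, (2) the classification for trajectory data, or for rewards conditionally independent of the next state, and (3) the corresponding question for policy optimization.

## A Pseudocode

**Inputs:** samples $(x_i,r_i,x_i',x_{0,i})_{i\le N}$, and a finite class $\mathcal F$ whose members take at most $K$ values each.

1. For each $\phi,\phi'\in\mathcal F$, partition $X$ by the value of $(\phi,\phi')$.
2. Compute the function $\hat q$, constant on cells, defined as follows. On a cell containing some $x_i$, it equals the average of $r_i+\gamma\hat q(x_i')$ over those samples. On other cells it is zero.
3. Set $\hat\rho_{\phi,\phi'}=\frac{1-\gamma}{N}\sum_i\hat q(x_{0,i})$.
4. **Return** $\hat\rho=\min_{\phi}\max_{\phi'}\hat\rho_{\phi,\phi'}$.

Step 2 asks for the fixed point of a $\gamma$-contraction that preserves the range $[0,H]$. So $\hat q$ exists, is unique, and takes values in $[0,H]$.

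## B Proofs

### B.1 Hiding the Merge: Proof of Lemma 1

Let $m=50N^2$ and $X=Y\times\{1,\dots,2m\}$. We construct a random splitting of $M_i$ on $X$, treating each $y\in Y$ independently.

- If the cell $\psi_i^{-1}(y)$ is one state, all of $\{y\}\times\{1,\dots,2m\}$ are its copies.
- If it is a pair, a uniformly random half are copies of the first state, and the rest are copies of the second.

Copies of a state have equal weights. Since paired states have equal mass, $(y,j)$ has data mass $\bar\mu(y)/(2m)$, where $\bar\mu$ is the common merged data distribution. By (D1), the descriptor at $(y,j)$ is the value of $\Phi_{M_i}$ on $\psi_i^{-1}(y)$. This defines a function $\phi_i$ that does not depend on the random halves. Put $\mathcal F=\{\phi_0,\phi_1\}$.

To generate the data, draw $N$ samples from $M_i$. Then replace each of the $3N$ state occurrences by an independent uniform copy. Condition on the samples from $M_i$. The probability that two occurrences receive the same element of $X$ is at most $\binom{3N}{2}/m\le0.09$.

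After averaging over the halves, the law of the second coordinates is invariant under separate permutations of $\{1,\dots,2m\}$ for each $y$. These permutations act transitively on the assignments without repetition. Given no repetition, the assignment is therefore uniform on that set, which depends only on the first coordinates.

Hence the averaged data law is within $0.09$ in total variation of a fixed randomization of $N$ samples from $M_i/\psi_i$. The randomization is the same for both $i$. The two averaged laws thus differ by at most $0.09+0.1+0.09=0.28$.

For uniform $i$, any test of $i$ fails with probability at least $0.36$. An estimate with error below $|\rho(M_0)-\rho(M_1)|/2$ identifies $i$. Some splitting in the support therefore has the claimed error probability. ∎

### B.2 The Effect of Merging: Proof of Lemmas 2 and 4

Fix an orientation for each pair of states. For weights $t_e\ge0$, define the matrix $\Delta$ by
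$$\Delta q=-\frac12\sum_e t_e(\nabla_e q)\,v_e,\qquad\text{that is,}\qquad(\Delta q)(x)=\sum_{y\ne x}\frac{t_{\{x,y\}}}{2\mu(x)}\big(q(y)-q(x)\big).$$
Suppose $S=I+\Delta$ is stochastic. Consider the process that moves by $S$ on each arrival at a state, and then draws a reward and a next state from $T$. Its value is
$$\rho_t=(1-\gamma)\beta SU,\qquad U=(I-\gamma PS)^{-1}\bar r .$$
From $U=\bar r+\gamma PU+\gamma P\Delta U$ we get $U=Q+G\Delta U$. Since $(1-\gamma)\beta(I+G)=d$, it follows that $\rho_t=\rho+d\Delta U$.

For small $t$ we have $U=\sum_{j\ge0}(G\Delta)^jQ$. Using $dv_e=\nabla_e w$ gives the absolutely convergent series
$$\rho_t-\rho=\sum_{k\ge1}\Big(-\frac12\Big)^k\sum_{e_1,\dots,e_k}t_{e_1}\cdots t_{e_k}\,\nabla_{e_1}w\,\prod_{j<k}\kappa(e_j,e_{j+1})\,\nabla_{e_k}Q. \tag{3}$$
Its first term gives (1).

**Part (i).** Let $e_1,\dots,e_k$ be a shortest open path in $M$. Minimality has three consequences:

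- the ties are distinct;
- $\nabla_{e_j}w=0$ for $j>1$;
- $\kappa(e_i,e_j)=0$ for $j>i+1$.

Set all other weights to zero. The coefficient of $t_{e_1}\cdots t_{e_k}$ in (3) is a sum over orderings of these ties. A nonzero term must start with $e_1$, continue with $e_2$, and so on. Exactly one term is therefore nonzero. A nonzero power series cannot vanish on an open set, so $\rho_t\ne\rho$ for some arbitrarily small positive weights.

Let $M_0$ be the splitting of $M$ that cuts, for each $j$, a copy of data mass $t_{e_j}$ from both states of $e_j$. Let $\psi_0$ join these two copies and leave all other states alone. Put $M_1=M_0/\psi_0$, with $\psi_1$ the identity.

A merged instance can be simulated by redrawing the state from the data distribution within its cell on each arrival. Here an arrival at $x\in e_j$ enters the joined cell with probability $t_{e_j}/\mu(x)$. It then leaves as the other state with probability $1/2$. Hence $\rho(M_1)=\rho_t\ne\rho(M_0)$.

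Both instances satisfy Assumption 2 with the constant of $M$, and neither depends on $N$. Lemma 1 shows that $\Phi$ is hard. This also proves Lemma 2.

**Part (ii).** For $x,y$ in the same cell $c$, put $t_{\{x,y\}}=2\mu(x)\mu(y)/\mu(c)$, and set the other weights to zero. Then $S$ redraws the state within its cell, so $\rho_t=\rho(M/\psi)$.

For $\lambda\in[0,1]$, the matrix $I+\lambda\Delta$ is stochastic. Thus $\rho_{\lambda t}$ is a rational function of $\lambda$ with no pole in $[0,1]$. Only ties carry weight and there is no open path, so (3) gives $\rho_{\lambda t}=\rho$ for small $\lambda$. The identity extends to $\lambda=1$. ∎

### B.3 Ordering the States: Proof of Lemma 3

**Step 1: four connected regions.** Fix $X=\{1,\dots,n\}$ with $n\ge2$, and $e=(1,2)$. Parametrize instances by $(\beta,P,\mu,R)$, where $R(x,x')\in[0,1]$ is the probability of reward 1 given the transition. For $a,b\in\{\pm1\}$, let
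$$U_{ab}=\{a\nabla_e w>0,\ b\nabla_e Q>0\}.$$
This set is relatively open in the parameter space.

Fix $(\beta,P)$ with $\beta>0$, so that $d>0$. The condition on $\mu$ is $a\,(d(1)\mu(2)-d(2)\mu(1))>0$, which defines a nonempty convex set.

The condition on $R$ also defines a convex set, because $Q$ is linear in $R$. To see that it is nonempty, note that the first two rows of $(I-\gamma P)^{-1}$ are distinct and both sum to $H$. Their difference has entries of both signs, so rewarding a single suitable state gives either sign of $\nabla_e Q$.

The projection of $U_{ab}\cap\{\beta>0\}$ onto the convex set $\{(\beta,P):\beta>0\}$ is therefore an open surjection with connected fibers. Its domain is thus connected. That domain is dense in $U_{ab}$, so $U_{ab}$ is connected.

**Step 2: one function decides the order.** By hypothesis, $\nabla_e\Phi$ does not vanish on $U_{ab}$. By continuity, it has a constant sign $s_n(a,b)$ there.

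By relabeling, the same signs apply to every ordered pair of states, and $s_n(-a,-b)=-s_n(a,b)$. Splitting two-state instances shows that $s_n=s_2$. Hence $s_n(a,b)$ is one of $a,-a,b,-b$, with the same choice for all $n$.

Let $u\in\{w,Q\}$ be the selected function and $u'$ the other. Replace $\Phi$ by $-\Phi$ if needed. Call a pair $p=(M,x)$ a *point*. Any two points can be placed in one union without changing their values of $\Phi$, $w$ or $Q$. So for all points $p,q$,
$$u(p)>u(q)\ \text{ and }\ u'(p)\ne u'(q)\quad\Longrightarrow\quad\Phi(p)>\Phi(q). \tag{4}$$

**Step 3: equalities.** Instances with two absorbing states attain every value $(w,Q)\in[0,\infty)\times[0,H]$. Suppose $u(p)>u(q)$ but $u'(p)=u'(q)$. Choose a third point whose $u$ lies strictly between and whose $u'$ is different. Applying (4) twice gives $\Phi(p)>\Phi(q)$. So (4) holds without the condition on $u'$.

Now suppose $u(p)=u(q)$. We construct $p_s\to p$ and $q_s\to q$ as $s\downarrow0$, with $u(p_s)>u(q_s)$.

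- If $u=Q$, replace each reward, with probability $s$, by 1 in $p$ and by 0 in $q$. Then $Q(p_s)-Q(q_s)=sH$.
- If $u=w$, keep $q_s=q$ and write $p=(M,x)$. By (D1) we may assume that $M$ has at least two states. Replace $\beta$ by $(1-s)\beta+s\mathbf 1_x$, and move a fraction $s$ of $\mu(x)$ to another state. The expected discounted number of visits to $x$ is largest when starting at $x$. So $d(x)$ is now positive and has not decreased, and $w(x)$ has strictly increased.

Continuity gives $\Phi(p)\ge\Phi(q)$, and symmetry gives equality. Thus $\Phi$ is a strictly increasing function of $u$. ∎

### B.4 Statistical Error

We use the standard doubly robust functional [7, 14],
$$\mathcal L(v,q)=\mathbb E\big[(1-\gamma)q(x_0)+v(x)\big(r+\gamma q(x')-q(x)\big)\big].$$
The equations defining $d$ and $Q$ give $\mathcal L(w,q)=\mathcal L(v,Q)=\rho$ for all $v$ and $q$.

**Lemma 5.** *Let each member of $\mathcal F$ take at most $K$ values, and fix $\phi^*\in\mathcal F$. Suppose that for each $\phi\in\mathcal F$ there is a function $v:X\to[0,C]$, constant on the cells of $(\phi^*,\phi)$, such that $|\mathcal L(v,q)-\rho|\le\eta$ for every $q:X\to[0,H]$ constant on those cells. Then $|\hat\rho-\rho|\le\eta+\varepsilon_N$ with probability at least $1-\delta$.*

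*Proof.* Fix $\phi$, and let $\hat{\mathcal L}$ be the sample version of $\mathcal L$. The residuals $r_i+\gamma\hat q(x_i')-\hat q(x_i)$ sum to zero in each cell. Hence $\hat\rho_{\phi^*,\phi}=\hat{\mathcal L}(v,\hat q)$.

The difference $\hat{\mathcal L}(v,q)-\mathcal L(v,q)$ is affine in $q$. Its largest absolute value is attained at one of at most $2^{K^2}$ cellwise constant functions with values in $\{0,H\}$. For each of these, the summands lie in an interval of length $2CH+1\le3CH$.

Hoeffding's inequality and a union bound give $|\hat\rho_{\phi^*,\phi}-\rho|\le\eta+\varepsilon_N$ for all $\phi$, with probability at least $1-\delta$. Finally, the array $\hat\rho_{\phi,\phi'}$ is symmetric, so
$$\min_\phi\hat\rho_{\phi^*,\phi}\le\hat\rho\le\max_\phi\hat\rho_{\phi^*,\phi}.\qquad∎$$

We apply Lemma 5 in three cases.

**(A) Assumption 1 holds and $w=F\circ\Phi$.** Extend $F$ by zero where it is undefined. Replace each $\phi$ by $F\circ\phi$, clipped to $[0,C]$ and rounded down to a multiple of $\xi=\epsilon/(2H)$. The true candidate becomes a function $\phi^*$ with $|\phi^*-w|\le\xi$. Take $v=\phi^*$. Then $|\mathcal L(v,q)-\mathcal L(w,q)|\le H\xi$. So Lemma 5 applies with $\eta=\epsilon/2$ and $K\le1+2CH/\epsilon$.

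For the other two cases, suppose Assumption 2 holds. Let $\psi=(\phi^*,\phi)$, and let $v$ be the correction of $M/\psi$, viewed as a function on $X$. Then $0\le v\le C$ and $\mathbb E_\mu v=1$. For every cellwise constant $q$,
$$\mathcal L(v,q)=\rho(M/\psi). \tag{5}$$

**(B) $Q=F\circ\Phi$.** Transform the class as in (A), using the range $[0,H]$ and $\xi=\epsilon/4$. Then $|\phi^*-Q|\le\xi$, and (5) gives
$$|\rho(M/\psi)-\rho|=|\mathcal L(v,\phi^*)-\mathcal L(v,Q)|\le(1-\gamma)\xi+(1+\gamma)\xi=\epsilon/2 .$$
So Lemma 5 applies with $\eta=\epsilon/2$ and $K\le1+4H/\epsilon$.

**(C) $M$ has no open path.** Take $\phi^*=\Phi_M$. By (5) and Lemma 4(ii), Lemma 5 applies with $\eta=0$.

In cases (A) and (B), requiring $\varepsilon_N\le\epsilon/2$ gives the sample size (2).

### B.5 Putting It All Together

**Proof of Theorem 1.** Cases (A) and (B), with $F=h^{-1}$, give the sufficiency claims.

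If $\Phi$ is not hard under Assumption 2, then Lemmas 2 and 3 show that $\Phi=h\circ w$ or $\Phi=h\circ Q$. This proves (b).

If $\Phi$ is not hard under Assumption 1, it is not hard under Assumption 2 either, so it has one of these two forms. Proposition 2 excludes $h\circ Q$. This proves (a). ∎

**Proof of Theorem 2.** (a) By (D2) and Lemma 2, any two points with the same value of $\Phi$ agree in $w$ or in $Q$. Suppose two of them differ in $w$. They then share a value of $Q$. Any third such point differs in $w$ from at least one of the two, so it has that value of $Q$ as well.

(b) If $F$ exists, apply case (A). Otherwise, two points have equal $\Phi$ and different $w$. Form their union, and set all rewards to 1 in one component and 0 in the other. This leaves $\Phi$ and $w$ unchanged and makes $Q$ differ. Lemma 2 gives hardness under Assumption 2, and hence under Assumption 1.

(c) Proposition 2 gives hardness under Assumption 1. Under Assumption 2, apply case (B) if $F$ exists. Otherwise, two points have equal $\Phi$ and different $Q$. Form their union and make $\beta$ uniform, so that $d>0$. Then choose $\mu$ so that the two corrections differ. This leaves $\Phi$ and $Q$ unchanged, and Lemma 2 applies. ∎

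**Proof of Theorem 3.** The first claim is Lemma 4(i). The second is case (C). ∎
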